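\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}\newcommand{\bM}{\mathbf M}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}\newcommand{\bF}{\mathbf F}
\newcommand{\bL}{\mathbf L}\newcommand{\bO}{\mathbf O}\newcommand{\bz}{\mathbf z}
\newcommand{\Ups}{\mathbf\Upsilon}\newcommand{\Sig}{\mathbf\Sigma}
\newcommand{\E}{\mathbb E}\newcommand{\tr}{\operatorname{tr}}
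\newcommand{\lel}{\le_\lambda}\newcommand{\far}{\texttt{farPCA}}

\begin{document}
\title{Error Bounds for Fast Adaptive Randomized PCA with Deflation, Dynamic Shifts and Sparse Test Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \far{} algorithm builds a low-rank approximation block by block, applying $P$ power steps with data-dependent shifts to the current residual. Jiang, Fu and Xu gave error bounds for its Gaussian and sparse versions. Their analysis excludes the shifts, and for $P\ge1$ it describes only a run with a single block. We remove both restrictions. The key is a deterministic inequality that compares one shifted block, eigenvalue by eigenvalue, with a plain sketch of the $(2P+1)$th power of the residual. For Gaussian test matrices, it transfers the classical bounds to the complete algorithm with unchanged constants and any block size. For sparse test matrices, it gives finite-sample bounds with no assumption on the singular vectors. The new bounds are also smaller. With target rank $k$ and proportional oversampling $h$, the asymptotic squared Frobenius factor $1+k/h$ becomes $\min\{(1+k/h)^{1/q},\,1+(k/h)^q/q\}$, where $q=2P+1$, and one of the two terms of the spectral bound disappears.
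\end{abstract}

\section{Introduction}\label{sec1}

In low-rank approximation one prescribes either the rank or the accuracy. For the fixed-rank problem, the standard randomized method, \texttt{randQB}, projects $\bA$ onto the range of $(\bA\bA^\top)^P\bA\bG$, where $\bG$ is a random test matrix with $l=k+h$ columns \cite{hmt}. For the fixed-precision problem, $l$ is not known in advance, and the basis is grown in blocks \cite{mv,ygl}. The \far{} algorithm of Feng and Yu \cite{fy} computes each block by power iteration on the residual left by the previous blocks. It accelerates this iteration with shifts computed from the iterates.

Jiang, Fu and Xu \cite{jfx} proposed running \far{} with standardized Bernoulli, sparse sign or sparse Gaussian test matrices. Put $q=2P+1$ and $T_r=\sum_{j>k}\sigma_j^{2r}$, and let $\bQ_P$ be the basis computed by \texttt{randQB}. For Gaussian $\bG$, as $k\to\infty$ with $k/l\to\gamma\in(0,1)$, their Theorem 2 gives
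\begin{align}
\E\|(\bI-\bQ_0\bQ_0^\top)\bA\|_{\rm F}&\le\Big(1+\frac kh\Big)^{1/2}T_1^{1/2},\label{oldF}\\
\E\|(\bI-\bQ_P\bQ_P^\top)\bA\|&\le\bigg(\Big(1+\sqrt{\frac kh}\Big)\sigma_{k+1}^q+\frac{\sqrt{k+h}+\sqrt k}{h}\,T_q^{1/2}\bigg)^{1/q},\label{oldS}
\end{align}
together with deviation bounds. Their Theorem 3 extends these estimates to the three sparse models, for a fixed density and under the condition that all entries of the right singular vectors tend uniformly to zero.

These theorems explicitly leave out the shifts. They also identify unshifted \far{} with \texttt{randQB}. The identification is exact if $P=0$ or if there is one block, but otherwise the two methods generally compute different subspaces. Moreover, a shifted step can be less accurate than an unshifted one. Examples of both facts are in Section~\ref{sec5}. Bounds for $\bQ_P$ therefore do not apply directly to the algorithm that is run.

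To our knowledge, other analyses do not close this gap. The sharp worst-case bound of Epperly and Webber \cite{ew} is for $P=0$. The gap-dependent bounds of \cite{gu,saibaba} and the error formulas of \cite{dllm,agh} concern a single block. So do the guarantees for non-Gaussian and sparse test matrices in \cite{sm,cemt,beretta,yang}, and the analysis of dynamic shifts in \cite{dash}. Deflation has been studied when each singular vector is computed accurately \cite{lazy}, and for approximation within a singular value threshold \cite{ly}.

Our main contribution is an error analysis of the complete algorithm, valid for every matrix, every block size and every $P$. First, we prove a deterministic comparison for one block (Theorem~\ref{thm1}). It holds for every test matrix, so the dependence of the shifts on the random input causes no difficulty. Second, for Gaussian test matrices, we couple \far{} with \texttt{randQB} so that all singular values of the residual are controlled at once (Theorem~\ref{thm2}). Third, for independent entries with a finite fourth moment, we prove high-probability bounds that are asymptotically smaller than \eqref{oldS} for all $P$ and smaller than \eqref{oldF} for $P\ge1$ (Theorem~\ref{thm3}). They require no incoherence, allow the density to tend to zero, and bound the rank at which the algorithm stops.

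Section~\ref{sec2} describes the algorithm and the test matrices. Section~\ref{sec3} treats one shifted block, and Section~\ref{sec4} contains the error analysis. Section~\ref{sec5} gives examples and lower bounds, and Section~\ref{sec6} concludes.

\subsection{Notation}
All matrices are real. The input $\bA\in\mathbb R^{m\times n}$, $m\ge n$, has the SVD $\bU\Sig\bV^\top$ with singular values $\sigma_1\ge\dots\ge\sigma_n$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. The orthogonal projector onto the range of $\bY$ is $\mathbf\Pi_{\bY}$. For symmetric matrices, $\preceq$ is the Loewner order, $\lambda_i(\cdot)$ is the $i$th largest eigenvalue, and $n_+(\cdot)$ counts positive eigenvalues. We write $\bW'\lel\bW$ if $\lambda_i(\bW')\le\lambda_i(\bW)$ for all $i$, and abbreviate positive semidefinite to psd. Throughout, $q=2P+1$.

\section{Technical preliminaries}\label{sec2}

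\subsection{Overview of the \far{} algorithm}
Algorithm~\ref{alg} is \cite[Algorithm 1]{jfx} in exact arithmetic, written in terms of the Gram matrix $\bM_j$ of the residual. An implementation applies $\bM_j$ without forming it. A sparse block may be rank deficient. In that case dependent columns are dropped and the $b$th singular value is zero.

\begin{algorithm}[htbp]
\caption{\far{} with deflation and dynamic shifts}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bA$, tolerance $\varepsilon$, power parameter $P\ge0$, block size $b$.
\STATE $\bQ=[~]$, $\bM_0=\bA^\top\bA$.
\FOR{$j=1,2,\dots$}
\STATE Draw an $n\times b$ test matrix $\Ups_j$. Set $\bZ_0=\Ups_j$ and $\alpha_1=0$.
\FOR{$t=1,\dots,P$}
\STATE Let $\bZ_t$ be an orthonormal basis for the range of $(\bM_{j-1}-\alpha_t\bI)\bZ_{t-1}$, and let $\hat\sigma_t$ be the $b$th singular value of this product.
\STATE If $t>1$ and $\alpha_t<\hat\sigma_t$, set $\alpha_{t+1}=(\alpha_t+\hat\sigma_t)/2$. Otherwise set $\alpha_{t+1}=\alpha_t$.
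\ENDFOR
\STATE Extend $\bQ$ to an orthonormal basis for the range of $[\bQ,\bA\bZ_P]$.
\STATE Set $\bM_j=\bA^\top(\bI-\bQ\bQ^\top)\bA$. Stop if $\tr\bM_j<\varepsilon^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a multiple $l$ of $b$, let $\bR_l=(\bI-\bQ\bQ^\top)\bA$ be the residual after $l/b$ blocks, with the stopping test ignored. All our upper bounds also hold when the shifts are set to zero. Taking $b=l$ in that variant gives \texttt{randQB}.

For a psd matrix $\bW$ and any $\bZ$, the Nystr\"om residual is
\[
\bW/\bZ=\bW-\bW\bZ(\bZ^\top\bW\bZ)^\dagger\bZ^\top\bW .
\]
Its quadratic form at $\mathbf x$ is $\min_{\mathbf c}(\mathbf x-\bZ\mathbf c)^\top\bW(\mathbf x-\bZ\mathbf c)$. Hence it depends on $\bZ$ only through its range, it is Loewner monotone in $\bW$, and
\begin{equation}\label{quot}
\mathbf 0\preceq\bW/\bZ\preceq\bW,\qquad(\bW/\bZ)/\bZ'=\bW/[\bZ,\bZ'].
\end{equation}
If $\bW=\bB^\top\bB$, then $\bW/\bZ$ is the Gram matrix of $(\bI-\mathbf\Pi_{\bB\bZ})\bB$; this is the Gram correspondence \cite[Fact 3.5]{ew}. One block of Algorithm~\ref{alg} is therefore the map
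\begin{equation}\label{block}
\bM_j=\bM_{j-1}/\big(f_P(\bM_{j-1})\Ups_j\big),\qquad f_t(\lambda)=\prod_{i=1}^t(\lambda-\alpha_i).
\end{equation}

\subsection{The test matrices}
\begin{definition}\label{def1}
Let $\nu\ge3$. The test matrices have \emph{moment parameter} $\nu$ if all their entries are i.i.d.\ with mean $0$, variance $1$ and fourth moment at most $\nu$.
\end{definition}

Gaussian matrices have $\nu=3$. Let $\beta$ be a Bernoulli variable with mean $p\le1/2$. A standardized Bernoulli entry is $(\beta-p)/\sqrt{p(1-p)}$. A sparse sign or sparse Gaussian entry is $\beta/\sqrt p$ times an independent random sign or standard normal variable. The three fourth moments are $1/(p(1-p))-3$, $1/p$ and $3/p$. Thus $\nu=3/p$ covers the algorithms \texttt{farPCASB}, \texttt{farPCASS} and \texttt{farPCASG} of \cite{jfx}.

\section{Theoretical analysis for one shifted block}\label{sec3}

Nothing in this section is random. We first count the eigenvalues of a Nystr\"om residual, using the classical additivity of inertia for Schur complements.

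\begin{lemma}\label{inertia}
Let $\bW$ be psd, and let $x>0$ be an eigenvalue of neither $\bW$ nor $\bW/\bZ$. Then
\[
n_+(\bW/\bZ-x\bI)=n_+(\bW-x\bI)-n_+\big(\bZ^\top\bW(\bW-x\bI)^{-1}\bZ\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{inertia}]
Let $\bY$, with $d$ columns, be an orthonormal basis for the range of $\bW^{1/2}\bZ$. Put $\bS=\bY^\top(\bW-x\bI)^{-1}\bY$. The two Schur complements of
\[
\begin{bmatrix}\bW-x\bI&\bW^{1/2}\bY\\ \bY^\top\bW^{1/2}&\bI_d\end{bmatrix}
\]
are $\bW/\bZ-x\bI$ and $-x\bS$. Thus $\bS$ is nonsingular, and
\[
d+n_+(\bW/\bZ-x\bI)=n_+(\bW-x\bI)+d-n_+(\bS).
\]
Finally, $\bW^{1/2}\bZ=\bY\mathbf C$ with $\mathbf C$ of full row rank, and $n_+(\mathbf C^\top\bS\mathbf C)=n_+(\bS)$.
\end{proof}

Fix a psd matrix $\bM$ and an $n\times b$ matrix $\Ups$. For a function $\varphi$ of $\lambda$, write $\langle\varphi\rangle=\Ups^\top\varphi(\bM)\Ups$. This map is linear, and it turns inequalities on the spectrum of $\bM$ into Loewner inequalities. The next definition is all that we use about the shifts.

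\begin{definition}
Shifts $0=\alpha_1\le\dots\le\alpha_P$ are \emph{admissible} for $(\bM,\Ups)$ if, with $s_t=2\alpha_{t+1}-\alpha_t$,
\begin{equation}\label{adm}
\langle f_t^2\rangle\succeq s_t^2\langle f_{t-1}^2\rangle,\qquad 1\le t<P.
\end{equation}
\end{definition}

\begin{lemma}\label{shifts}
Zero shifts and the shifts of Algorithm~\ref{alg} are admissible. All admissible shifts satisfy
\begin{align}
\langle\lambda(\lambda-2\alpha_t)f_{t-1}^2\rangle&\succeq\mathbf 0,&&1\le t\le P,\label{ritz}\\
\langle\lambda f_t^2\rangle&\succeq s_t^2\langle\lambda f_{t-1}^2\rangle,&&1\le t<P.\label{growth}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{shifts}]
Inequality \eqref{ritz} is clear for $t=1$. We show that \eqref{adm} at index $t$ implies \eqref{growth} at $t$ and \eqref{ritz} at $t+1$. Put $s=s_t\ge\alpha_t$ and $y=\lambda-\alpha_t$. Then $y\ge-s$ for $\lambda\ge0$, and $\lambda-2\alpha_{t+1}=y-s$. We claim that, for $\lambda\ge0$,
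\begin{equation}\label{scalar}
\lambda(y^2-s^2)\ge(\alpha_t+s)(y^2-s^2),\qquad
\lambda y^2(y-s)\ge s\alpha_{t+1}(y^2-s^2).
\end{equation}
In the first inequality the difference of the two sides is $(y-s)^2(y+s)$. The second is immediate if $s=0$ or $y=-s$. Otherwise $\lambda/(y+s)=(y+\alpha_t)/(y+s)$ is nonnegative and nondecreasing in $y$, and it equals $\alpha_{t+1}/s$ at $y=s$. So $\lambda y^2/(y+s)$ is at most $s\alpha_{t+1}$ for $y\le s$ and at least $s\alpha_{t+1}$ for $y\ge s$. Multiplying by $y^2-s^2$ proves the claim.

Multiply \eqref{scalar} by $f_{t-1}^2$ and apply $\langle\cdot\rangle$. Both right-hand sides are psd by \eqref{adm}, which proves the two implications.

Zero shifts are clearly admissible. For the shifts of the algorithm, we prove \eqref{adm} by induction on $t$. It holds for $t=1$ because $s_1=0$. Let $t>1$. If the shift is updated, then $s_t=\hat\sigma_t$ is the smallest singular value of $\bM-\alpha_t\bI$ restricted to the range of $f_{t-1}(\bM)\Ups$, and \eqref{adm} follows. If it is not updated, then $s_t=\alpha_t$. Since $f_t^2-\alpha_t^2f_{t-1}^2=\lambda(\lambda-2\alpha_t)f_{t-1}^2$, condition \eqref{adm} is then \eqref{ritz} at $t$, which follows from \eqref{adm} at $t-1$.
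\end{proof}

\begin{theorem}[Comparison for one shifted block]\label{thm1}
Let $\bM$ be psd, let $\Ups$ be arbitrary, and let the shifts be admissible. Then, for every real $r\in[1,2P+1]$,
\begin{equation}\label{compare}
\big(\bM/(f_P(\bM)\Ups)\big)^r\ \lel\ \bM^r/\Ups .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm1}]
The case $P=0$ is trivial. Let $P\ge1$, and let $x>0$ be neither a shift nor an eigenvalue of $\bM$. We prove
\begin{equation}\label{kernel}
\frac1{f_P(x)^2}\Big\langle\frac{\lambda f_P^2}{\lambda-x}\Big\rangle\succeq r\Big\langle\frac{\lambda^r}{\lambda^r-x^r}\Big\rangle .
\end{equation}
By Lemma~\ref{inertia}, for all but finitely many $x>0$, the left side of \eqref{compare} then has at most as many eigenvalues above $x^r$ as the right side. This implies the theorem.

Dividing $\bM$ and the shifts by $x$ preserves admissibility, so assume $x=1$. Define
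\[
\bF_i=\frac1{f_i(1)^2}\Big\langle\frac{\lambda f_i^2}{\lambda-1}\Big\rangle,\qquad
\bL_i=\frac{\langle\lambda f_{i-1}^2\rangle}{f_i(1)^2}\succeq\mathbf 0 .
\]
The identity $\frac{(\lambda-\alpha)^2}{\lambda-1}=\frac{(1-\alpha)^2}{\lambda-1}+1+(\lambda-2\alpha)$ gives
\begin{equation}\label{rec}
\bF_i=\bF_{i-1}+\bL_i+\frac{\langle\lambda(\lambda-2\alpha_i)f_{i-1}^2\rangle}{f_i(1)^2}.
\end{equation}
The last term is psd by \eqref{ritz}.

Let $t\le P$ be the last index with $\alpha_t<1$. Put $a=\alpha_t$ and $\mu=2(P-t)$. By \eqref{growth},
\[
\bL_{i+1}\succeq\Big(\frac{2\alpha_{i+1}-\alpha_i}{\alpha_{i+1}-1}\Big)^2\bL_i,\qquad t\le i<P.
\]
The fraction is at least $2$ for $i=t$ and at least $1$ for $i>t$. Hence $\bL_i\succeq2\bL_t$ for all $i>t$, and \eqref{rec} yields $\bF_P\succeq\bF_t+\mu\bL_t$.

Expand $\bF_t$ by \eqref{rec}. In the last term of that expansion and in $\mu\bL_t$, replace the denominator $f_t(1)^2$ by $f_{t-1}(1)^2\ge f_t(1)^2$. Both terms are psd, so this can only decrease them. We obtain $\bF_P\succeq\langle v\psi\rangle$, where
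\begin{gather*}
v(\lambda)=\lambda\prod_{i<t}\Big(\frac{\lambda-\alpha_i}{1-\alpha_i}\Big)^2,\\
\psi(\lambda)=\frac1{\lambda-1}+\frac1{(1-a)^2}+\lambda-2a+\mu=\frac{\lambda^2}{\lambda-1}+\mu+c,
\end{gather*}
and $c=(1-a)^{-2}-1-2a=3a^2+4a^3+\dots\ge a^2/(1-a)$. We bound $v\psi$ on three intervals.
\begin{itemize}
\item If $0\le\lambda\le a$, then $\lambda^2/(1-\lambda)\le c$. Hence $v\psi\ge0$.
\item If $a<\lambda<1$, then $0\le v\le\lambda^{2t-1}$ and $\psi\ge\mu-\frac{\lambda^2}{1-\lambda}\ge-\frac{\lambda^{\mu+2}}{1-\lambda}$. Hence $v\psi\ge-\frac{\lambda^q}{1-\lambda}$.
\item If $\lambda>1$, then $v\ge\lambda^{2t-1}$. Hence $v\psi\ge\frac{\lambda^{2t+1}}{\lambda-1}+\mu\ge\frac1{\lambda-1}+q$.
\end{itemize}
On the other hand, Bernoulli's inequality $\lambda^r-1\ge r(\lambda-1)$ and $r\le q$ give
\[
\frac{r\lambda^r}{\lambda^r-1}\le-\frac{\lambda^q}{1-\lambda}\quad(\lambda<1),\qquad
\frac{r\lambda^r}{\lambda^r-1}\le q+\frac1{\lambda-1}\quad(\lambda>1).
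\]
Thus $v\psi\ge r\lambda^r/(\lambda^r-1)$ in all three cases, which proves \eqref{kernel}.
\end{proof}

\begin{remark}
By \eqref{rec}, $\bF_i\succeq\bF_{i-1}$ at every level $x$. Lemma~\ref{inertia} therefore also shows that one more inner step never increases any singular value of the residual left by that block.
\end{remark}

\section{Error analysis}\label{sec4}

\subsection{Gaussian test matrices}
For Gaussian blocks, rotational invariance allows us to iterate Theorem~\ref{thm1} without loss.

\begin{theorem}[Error bounds for \far{} with deflation and shifts]\label{thm2}
Run Algorithm~\ref{alg} with standard Gaussian test matrices and any $b$ and $P$. Let $l$ be a multiple of $b$, let $r\in[1,q]$, and put $\bB=\bU\Sig^r\bV^\top$. There is an $n\times l$ standard Gaussian matrix $\bG$, on the same probability space, such that
\begin{equation}\label{coupling}
\sigma_i(\bR_l)^r\le\sigma_i\big((\bI-\mathbf\Pi_{\bB\bG})\bB\big)\qquad\text{for all }i.
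\end{equation}
In particular, if $l=k+h\le n$ with $k,h\ge2$, then
\begin{align}
\E\|\bR_l\|_{\rm F}^2&\le\Big(1+\frac k{h-1}\Big)^{1/q}T_1,\label{gF}\\
\E\|\bR_l\|&\le\bigg(\Big(1+\sqrt{\frac k{h-1}}\Big)\sigma_{k+1}^q+\frac{e\sqrt{k+h}}h\,T_q^{1/2}\bigg)^{1/q}.\label{gS}
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm2}]
We construct the blocks $\bG_j$ of $\bG$ so that $\bM_j^r\lel\bS_j$, where $\bS_j=\bM_0^r/[\bG_1,\dots,\bG_j]$. This holds for $j=0$. If it holds for $j$, then aligning ordered eigenbases gives an orthogonal matrix $\bO_j$, a measurable function of $\Ups_1,\dots,\Ups_j$, with $\bO_j\bM_j^r\bO_j^\top\preceq\bS_j$. The block $\bG_{j+1}=\bO_j\Ups_{j+1}$ is standard Gaussian and independent of the past. By Theorem~\ref{thm1}, monotonicity and \eqref{quot},
\[
\bM_{j+1}^r\lel\bO_j(\bM_j^r/\Ups_{j+1})\bO_j^\top
=(\bO_j\bM_j^r\bO_j^\top)/\bG_{j+1}\preceq\bS_{j+1}.
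\]
Since $\bM_0^r=\bB^\top\bB$, this proves \eqref{coupling}.

Now take $r=q$. Split the SVD after the $k$th singular value, and put $\mathbf\Phi_i=\bV_i^\top\bG$ for $i=1,2$. Almost surely,
\[
\bB-\bB\bG\mathbf\Phi_1^\dagger\bV_1^\top=\bU_2\Sig_2^q(\bV_2^\top-\mathbf\Phi_2\mathbf\Phi_1^\dagger\bV_1^\top).
\]
Multiplying on the left by $\bI-\mathbf\Pi_{\bB\bG}$ gives $(\bI-\mathbf\Pi_{\bB\bG})\bB$ and increases no singular value. Hence $\|\bR_l\|_{\rm F}^2\le\tr\bS^{1/q}$, where
\[
\bS=\Sig_2^q\big(\bI+\mathbf\Phi_2\mathbf\Phi_1^\dagger(\mathbf\Phi_2\mathbf\Phi_1^\dagger)^\top\big)\Sig_2^q .
\]
The matrices $\mathbf\Phi_1,\mathbf\Phi_2$ are independent, and $\E\|\mathbf\Phi_1^\dagger\|_{\rm F}^2=k/(h-1)$ \cite[Proposition 10.2]{hmt}. So $\E\bS=(1+k/(h-1))\Sig_2^{2q}$, and \eqref{gF} follows from the concavity of $\bS\mapsto\tr\bS^{1/q}$.

By \cite[Theorem 10.6]{hmt}, the quantity inside the outer parentheses of \eqref{gS} bounds $\E\|(\bI-\mathbf\Pi_{\bB\bG})\bB\|$. Jensen's inequality and \eqref{coupling} give \eqref{gS}.
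\end{proof}

\begin{remark}
The Gaussian bounds in \cite[Section 4]{jfx}, including the deviation bounds, are derived by estimating $\|(\bI-\mathbf\Pi_{\bB\bG})\bB\|_{\rm F}$ with $r=1$ or $\|(\bI-\mathbf\Pi_{\bB\bG})\bB\|$ with $r=q$. By \eqref{coupling}, every such estimate carries over to Algorithm~\ref{alg} with the same constants.
\end{remark}

\subsection{Sparse test matrices}
A sparse block cannot be rotated without changing its law, and the eigenvectors of $\bM_j$ change after each block. We therefore follow potentials that depend only on eigenvalues. The approach adapts the barrier method of Batson, Spielman and Srivastava \cite{bss}, in the probabilistic form of Srivastava and Vershynin \cite{sv}; see also \cite{ct}.

Let the test matrices have moment parameter $\nu$, and let $\bz_1,\bz_2,\dots$ be their columns in order. Set $\bW_{jb}=\bM_j^q$ for $j\ge0$, and $\bW_i=\bW_{i-1}/\bz_i$ when $b$ does not divide $i$. Then $\bW_i$ is a function of $\bz_1,\dots,\bz_i$. By Theorem~\ref{thm1} and \eqref{quot},
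\begin{equation}\label{chain}
\bW_i\lel\bW_{i-1}/\bz_i\preceq\bW_{i-1}\qquad\text{for every }i\ge1.
\end{equation}

For a nonzero psd matrix $\bW$ and $\tau>-1/\|\bW\|$, put $\bW^{(\tau)}=\bW(\bI+\tau\bW)^{-1}$. For $a>0$, let $\tau_{\bW}(a)$ be the unique solution of $\tr\bW^{(\tau)}=a$, and set $\tau_{\mathbf 0}(a)=-\infty$. With $w_i=\lambda_i(\bW)$, define also
\[
\Gamma_{\bW}(y)=\inf\Big\{a>0:\ \sum_i\frac{w_i}{a+yw_i}\le1\Big\},\qquad y\ge0 .
\]
This is the deterministic surrogate of \cite{dllm} for the squared error after $y$ samples. It is nonincreasing in $y$, with $\Gamma_{\bW}(0)=\tr\bW$. For $a>0$,
\begin{equation}\label{equiv}
\Gamma_{\bW}(y)\le a\iff a\,\tau_{\bW}(a)\le y .
\end{equation}
Both $\tau_{\bW}(a)$ and $\Gamma_{\bW}(y)$ are nondecreasing in $\bW$ for the order $\lel$.

\begin{lemma}\label{step}
Let $\bW\ne\mathbf 0$ be psd, $a>0$, $\tau=\tau_{\bW}(a)$ and $\bS=\bW^{(\tau)}$. Let $0<g\le a/\|\bS\|$, and let $\bz$ be a test column. There is a function $\xi\in[0,g]$ of $\bz$ such that
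\[
a\,\tau_{\bW/\bz}(a)\le a\tau-\xi,\qquad\E\xi\ge\frac g{g+2\nu}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{step}]
Put $X=\bz^\top\bS^2\bz/\tr\bS^2$, so that $\E X=1$. If $\bS\bz=\mathbf 0$, take $\xi=0$. Otherwise take
\[
\xi=\frac X{\bz^\top\bS\bz/a+X/g}<g,\qquad s=\frac\xi a .
\]
Then $s\|\bS\|\le\xi/g<1$ and $s/(1-\xi/g)=X/\bz^\top\bS\bz$. The Sherman--Morrison formula gives $(\bW/\bz)^{(\tau)}=\bS/\bz=:\bS'$. Since $\mathbf 0\preceq\bS'\preceq\bS$, the matrix $(\bW/\bz)^{(\tau-s)}=\bS'(\bI-s\bS')^{-1}$ is well defined, and its trace is at most
\[
\tr\bS'+\frac{s\tr\bS^2}{1-\xi/g}
=a-\frac{\bz^\top\bS^2\bz}{\bz^\top\bS\bz}+\frac{X\tr\bS^2}{\bz^\top\bS\bz}=a .
\]
This proves the first claim. For psd matrices $\mathbf C,\mathbf D$, expanding the fourth moments gives
\begin{align*}
\E(\bz^\top\mathbf C\bz)(\bz^\top\mathbf D\bz)
&\le\tr\mathbf C\tr\mathbf D+2\tr(\mathbf{CD})+(\nu-3)\sum_iC_{ii}D_{ii}\\
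&\le\tr\mathbf C\,\big(\tr\mathbf D+(\nu-1)\|\mathbf D\|\big).
\end{align*}
Hence $\E X^2\le\nu$ and $\E(X\,\bz^\top\bS\bz)/a\le1+\nu/g$. By Cauchy--Schwarz, $1=(\E X)^2\le(1+2\nu/g)\,\E\xi$.
\end{proof}

We also need a Chernoff bound. Let $l'\le l$, and let $\xi_1,\dots,\xi_{l'}\in[0,g]$ be adapted, with conditional means at least $c=g/(g+2\nu)$. For $\beta>0$, convexity bounds the conditional mean of $e^{-\beta\xi_i/g}$ by $\exp(-(\beta-\beta^2/2)c/g)$. Taking $\beta=u\sqrt{g/l}$ and using $1-2\nu/g\le c\le1$, we get
\begin{equation}\label{chernoff}
\mathbb P\Big(\sum_{i\le l'}\xi_i<l'-\frac{2\nu l}g-u\sqrt{lg}\Big)\le e^{-u^2/2},\qquad u>0 .
\end{equation}

\begin{lemma}\label{profile}
Let $l\ge2$, $0<\delta<1$, $L=\ln(l/\delta)$ and $Y=\lceil l/\delta\rceil$. Suppose that $\bar l=l-5(\nu l^2L)^{1/3}>0$. With failure probability at most $\delta$,
\[
\Gamma_{\bW_l}(y)\le\Gamma_{\bW_0}(y+\bar l)\qquad\text{for all }y\in[0,Y].
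\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{profile}]
Put $\eta=(\nu L/l)^{1/3}<1/5$ and $g=\nu/\eta=\eta^2l/L$. Then $5\nu<g<l/17$ and $\eta l=\nu L/\eta^2>50$. Let $l_2=\lceil4gL\rceil\le0.8\eta l+1$ and $l_1=l-l_2$, so that $l_1-4\eta l\ge\bar l+1$.

Fix an integer $y\in[0,Y]$ and a number $a>\Gamma_{\bW_0}(y+\bar l+1)$. The sequence $D_i=a\,\tau_{\bW_i}(a)$ is nonincreasing, and $D_0\le y+\bar l+1$ by \eqref{equiv}. When $D_i>0$, the matrix $\bS$ of Lemma~\ref{step} satisfies $\|\bS\|\le\min\{a,a/D_i\}$. The lemma then applies with any parameter up to $\max\{1,D_i\}$, and \eqref{chain} gives $D_{i+1}\le D_i-\xi_{i+1}$.

In the first $l_1$ steps, use the parameter $g$ while $D_i>g$, and set $\xi_{i+1}=1$ otherwise. By \eqref{chernoff} with $u=2\sqrt L$, the sum of these variables is at least $l_1-4\eta l$, except with probability $e^{-2L}$. In that case $D_{l_1}\le\max\{g,y\}$.

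Suppose that $D_{l_1}\le g$. In the remaining steps put $H_i=(D_i+1)\mathbf 1_{\{D_i>0\}}$. While $D_i>0$, use the parameter $g_i=\max\{1,D_i\}\le g$. Then $H_i-H_{i+1}\ge\xi_{i+1}$, and the conditional mean of $\xi_{i+1}$ is at least
\[
\frac{g_i}{g_i+2\nu}\ge\frac{g_i+1}{g_i+1+4\nu}\ge\frac{H_i}{2g}.
\]
So the conditional probability that $D_l>0$ is at most $(g+1)e^{-l_2/(2g)}\le(g+1)e^{-2L}$.

Altogether $\mathbb P(D_l>y)\le(g+2)\delta^2/l^2$. Use \eqref{equiv}, let $a$ decrease to $\Gamma_{\bW_0}(y+\bar l+1)$, and take a union bound over the $Y+1\le2l/\delta$ integers $y$. With failure probability at most $\delta$, we have $\Gamma_{\bW_l}(y)\le\Gamma_{\bW_0}(y+\bar l+1)$ for all of them. For real $y$, apply this to $\lfloor y\rfloor$ and use monotonicity.
\end{proof}

\begin{theorem}[Error bounds for Gaussian and sparse \far{} with deflation and shifts]\label{thm3}
Run Algorithm~\ref{alg} on any $\bA$, with any $b$ and $P$, and with test matrices of moment parameter $\nu$. Let $l=k+h$ be a multiple of $b$, with $k,h\ge1$. For $0<\delta<1$ and $u>0$, put
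\[
h_1=h-5\big(\nu l^2\ln(l/\delta)\big)^{1/3},\qquad h_2=h-(3+u)(\nu l)^{2/3}.
\]
If $h_1>0$, then with failure probability at most $\delta$,
\begin{equation}\label{newF}
\|\bR_l\|_{\rm F}^2\le(\rho+\delta)\,T_1,\qquad
\rho=\min\bigg\{\Big(1+\frac k{h_1}\Big)^{1/q},\ 1+\frac1q\Big(\frac k{h_1}\Big)^q\bigg\}.
\end{equation}
If $h_2>0$, then with failure probability at most $e^{-u^2/2}$,
\begin{equation}\label{newS}
\|\bR_l\|\le\bigg(\frac{\sqrt{k+h_2}+\sqrt k}{h_2}\,T_q^{1/2}\bigg)^{1/q}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm3}]
We have $\|\bR_l\|_{\rm F}^2=\tr\bW_l^{1/q}$ and $\|\bR_l\|^{2q}=\|\bW_l\|$. Let $\bT$ be the diagonal matrix with entries $\sigma_j^{2q}$, $j>k$. For $y>0$, write
\[
c_{\bW}(y)=\frac{\Gamma_{\bW}(y)}y=\inf\Big\{c>0:\ \sum_i\frac{w_i}{w_i+c}\le y\Big\}.
\]
The $k$ largest eigenvalues contribute at most $k$ to this sum. Hence, for $d>0$,
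\begin{equation}\label{head}
c_{\bW_0}(d+k)\le c_{\bT}(d),\qquad
\Gamma_{\bW_0}(d+k)\le\Big(1+\frac kd\Big)\Gamma_{\bT}(d)\le\Big(1+\frac kd\Big)T_q .
\end{equation}

\emph{The Frobenius bound.} Work on the event of Lemma~\ref{profile}, where $\bar l=k+h_1$. If $q=1$, take $y=0$ there and apply \eqref{head} with $d=h_1$. Now let $q>1$ and $\theta=1/q$. The layer-cake formula gives
\begin{equation}\label{layer}
\int_0^\infty c_{\bW}(y)^\theta\,{\rm d}y
=\theta\int_0^\infty c^{\theta-1}\sum_i\frac{w_i}{w_i+c}\,{\rm d}c
=\frac{\pi\theta}{\sin\pi\theta}\tr\bW^\theta .
\end{equation}
For $0<y\le Y$ and $x=y+h_1$, Lemma~\ref{profile} and \eqref{head} give
\begin{equation}\label{point}
c_{\bW_l}(y)\le\Gamma_{\bT}(x)\,\frac{1+k/x}{x-h_1}.
\end{equation}
We claim that, for every $D>h_1$,
\begin{equation}\label{partial}
\int_{h_1}^D\Big(\frac{1+k/x}{x-h_1}\Big)^\theta{\rm d}x\le\rho\int_0^Dx^{-\theta}\,{\rm d}x .
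\end{equation}
For the first expression in $\rho$, use $1+k/x\le1+k/h_1$. For the second, use $(1+k/x)^\theta\le1+\theta k/x$ and
\[
\int_{h_1}^\infty\frac{{\rm d}x}{x(x-h_1)^\theta}=\frac{\pi h_1^{-\theta}}{\sin\pi\theta}\le\frac{h_1^{-\theta}}{\theta(1-\theta)} .
\]
With $\zeta=h_1/D$, the ratio of the two integrals in \eqref{partial} is then at most
\[
(1-\zeta)^{1-\theta}+\frac k{h_1}\zeta^{1-\theta}
\le1-(1-\theta)\zeta+\frac k{h_1}\zeta^{1-\theta}\le1+\theta\Big(\frac k{h_1}\Big)^q,
\]
where the last step is Young's inequality. This proves \eqref{partial}.

The function $\Gamma_{\bT}^\theta\mathbf 1_{(0,Y+h_1]}$ is nonincreasing, so almost everywhere it is a nonnegative mixture of indicators of intervals $(0,D]$. Thus \eqref{point} and \eqref{partial} give the first inequality below. The second follows from $\bW_l\lel\bW_0$ and \eqref{head}:
\[
\int_0^Yc_{\bW_l}^\theta\le\rho\int_0^{Y+h_1}c_{\bT}^\theta,\qquad
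\int_Y^\infty c_{\bW_l}^\theta\le\int_{Y-k}^\infty c_{\bT}^\theta .
\]
The ranges on the right overlap in $[Y-k,Y+h_1]$. Since $c_{\bT}$ is nonincreasing, the overlap carries at most a fraction $(k+h_1)/(Y+h_1)\le\delta$ of $\int_0^\infty c_{\bT}^\theta$. Add the two inequalities, and apply \eqref{layer} with $\tr\bT^\theta=T_1$. This gives \eqref{newF}.

\emph{The spectral bound.} Now put $g=(\nu l)^{1/3}$, $\bar l=k+h_2$ and $y=\sqrt{k\bar l}$. Fix $a_0>yT_q/(y-k)$. For $\bW\ne\mathbf 0$, define
\[
J(\bW)=\min_{0<a\le a_0}\Big(a_0\tau_{\bW}(a)+\frac{g^2a}{a_0}\Big),
\]
and set $J(\mathbf 0)=-\infty$. The minimum is attained because $\tau_{\bW}(a)\to\infty$ as $a\to0$. The function $J$ is nondecreasing for $\lel$, and $J(\bW)>-a_0/\|\bW\|$ for $\bW\neq\mathbf 0$. By \eqref{equiv} and \eqref{head}, $J(\bW_0)\le y+g^2$.

Let $a$ be the smallest minimizer, and put $\bS=\bW^{(\tau_{\bW}(a))}$. The derivative of the objective at $a$ is $-a_0/\tr\bS^2+g^2/a_0$, and it is nonpositive. Hence $\|\bS\|\le a_0/g$, and Lemma~\ref{step} applies with the parameter $ga/a_0\le g$. Multiplying its conclusion by $a_0/a$ gives
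\[
J(\bW/\bz)\le J(\bW)-\xi',\qquad0\le\xi'\le g,\qquad\E\xi'\ge\frac g{g+2\nu}.
\]
Apply this along \eqref{chain}, with $\xi'=1$ once $\bW_i=\mathbf 0$. We have $\nu l/g=g^2$ and $\sqrt{lg}\le g^2$. By \eqref{chernoff}, with failure probability at most $e^{-u^2/2}$,
\[
J(\bW_l)\le y-l+(3+u)g^2=y-\bar l .
\]
On this event $\|\bW_l\|\le a_0/(\bar l-y)$. Letting $a_0$ decrease to $yT_q/(y-k)$ shows that, with the same failure probability,
\[
\|\bW_l\|\le\frac{yT_q}{(y-k)(\bar l-y)}=\frac{T_q}{(\sqrt{\bar l}-\sqrt k)^2}.
\]
This is \eqref{newS}.
\end{proof}

\begin{remark}[Comparison with \eqref{oldF} and \eqref{oldS}]
In the regime of \cite{jfx}, $k/l\to\gamma\in(0,1)$ and $p$ is fixed. Taking $\delta=1/l$ and $u=\ln l$ gives $h_1/h\to1$ and $h_2/h\to1$, with failure probability tending to zero. Then \eqref{newS} is \eqref{oldS} with the term $(1+\sqrt{k/h})\sigma_{k+1}^q$ deleted. For $h=2k$, the squared Frobenius factor falls from $1.5$ to less than $1.042$ when $P=1$, and to less than $1.00005$ when $P=5$. The same limits hold for a vanishing density, provided that $pl/\ln l\to\infty$ for \eqref{newF}, and that $p\sqrt l\to\infty$ with $u\to\infty$ slowly enough for \eqref{newS}.
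\end{remark}

\begin{remark}[The fixed-precision problem]
Suppose that $\varepsilon^2>(1+\kappa+\delta)T_1$ with $\kappa>0$. By \eqref{newF}, Algorithm~\ref{alg} stops with at most $l$ columns, with probability at least $1-\delta$, as soon as $h_1\ge k(q\kappa)^{-1/q}$. For fixed $\kappa,\delta,\nu,P$ and $k\to\infty$, the output rank is thus at most
\[
(1+o(1))\,k\big(1+(q\kappa)^{-1/q}\big)+b .
\]
The factor in \eqref{oldF} would call for $k(1+1/\kappa)$ columns.
\end{remark}

\section{Examples and lower bounds}\label{sec5}

\subsection{Effect of deflation and shifts}
Take $b=P=1$, $l=2$ and $n\ge3$. Let $\bM=\bA^\top\bA$ be invertible and not a multiple of $\bI$. Then \texttt{randQB} applies $\bA$ to the span of $\bM\bz_1$ and $\bM\bz_2$. By \eqref{block}, \far{} applies it to the span of
\[
\bM\bz_1\quad\text{and}\quad\bM\bz_2-\frac{\bz_1^\top\bM^2\bz_2}{\bz_1^\top\bM^3\bz_1}\bM^2\bz_1 .
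\]
For Gaussian columns, almost surely the coefficient is nonzero and $\bz_1,\bz_2,\bM\bz_1$ are linearly independent. The two subspaces are then different.

Next take $\bM=\operatorname{diag}(1,0.1)$, $b=1$, $\Ups=(1,1)^\top$ and $P=3$. The algorithm chooses $\alpha_3\approx0.4975$. The third step multiplies the relative size of the unwanted component by $|0.1-\alpha_3|/(1-\alpha_3)\approx0.79$, whereas an unshifted step multiplies it by $0.1$. So the shifted residual is the larger of the two.

\subsection{Sharpness}
The exponent $q$ in \eqref{newF} cannot be increased for the unshifted algorithm, whatever the block size. This includes Algorithm~\ref{alg} itself for $P\le2$.

\begin{proposition}\label{lower}
Let $l>k\ge1$ be a multiple of $b$. For Gaussian test matrices and zero shifts, there is a matrix $\bA$ with $T_1>0$ and
\[
\E\|\bR_l\|_{\rm F}^2\ge\Big(1+\frac1{19q^2}\Big(\frac kl\Big)^q\Big)T_1 .
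\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{lower}]
Take $\bM_0=\operatorname{diag}(\lambda\bI_k,\bI_N)$, where $\lambda=(1+1/q)^2l/k$ and $N=2l+1+\lceil(q+1)l\lambda^q\rceil$. Then $T_1=N$. Each residual Gram matrix $\bM$ satisfies $\bM\preceq\bM_0$ and differs from $\bM_0$ by a matrix of rank at most $l$. So it has at most $k$ eigenvalues above $1$, all at most $\lambda$, and at least $N-l$ eigenvalues equal to $1$.

Write the next block $\Ups$ in an eigenbasis of $\bM$. Let $\bG_1$ consist of $N-l$ rows belonging to the eigenvalue $1$, and let $\bG_2$ consist of the rows belonging to larger eigenvalues. The block lowers the trace by
\[
\tr\big[(\Ups^\top\bM^q\Ups)^{-1}\Ups^\top\bM^{q+1}\Ups\big]\le b+\lambda^{q+1}\tr\big[(\bG_1^\top\bG_1)^{-1}\bG_2^\top\bG_2\big].
\]
Given the past, $\bG_1$ and $\bG_2$ are independent standard Gaussian matrices, and $\E(\bG_1^\top\bG_1)^{-1}=\bI/(N-l-b-1)$. Summing over the blocks gives
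\[
\E\|\bR_l\|_{\rm F}^2\ge N+k\lambda-l-\frac{lk\lambda^{q+1}}{N-2l-1}\ge N+\frac{qk\lambda}{q+1}-l=N+\frac lq .
\]
Finally, $N\le(4+2e^2)\,ql\,(l/k)^q\le19\,ql\,(l/k)^q$.
\end{proof}

The density scale $\ln l/l$ for \eqref{newF} is also of the right order when $l=O(k)$. Take $\bA=\operatorname{diag}(\sigma\bI_k,\bI_{n-k})$ with sparse sign or sparse Gaussian blocks. If $pl\le\frac12\ln k$ and $k\to\infty$, then with probability tending to one some row $i\le k$ vanishes in all blocks. By induction, the $i$th coordinate vector remains an eigenvector of every $\bM_j$ with eigenvalue $\sigma^2$. Hence $\|\bR_l\|\ge\sigma$, and $\sigma$ can be made arbitrarily large while $T_1$ stays fixed.

\section{Concluding Remark}\label{sec6}
Deflation and dynamic shifts can be included in the error analysis of \far{} with no loss in the exponent $2P+1$. For Gaussian test matrices there is no loss in the constants either. For the three sparse models, the bounds hold for every input matrix.

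The results have three limitations. First, the corrections $h-h_1$ and $h-h_2$ are not optimized, and Theorem~\ref{thm3} says nothing about sparse blocks with small fixed oversampling, even for incoherent inputs. Second, the spectral bound needs $p\gg l^{-1/2}$, and we do not know whether $p\gg\ln l/l$ suffices. Third, our upper bounds are the same with and without shifts, so they do not measure the gain that shifts bring on slowly decaying spectra.

\end{document}
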